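\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\newtheorem{maintheorem}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\re}{Re}

\title{Classical Local Maps Match Decoded Quantum Interferometry with Any Amplitude Function and Bounded-Radius Decoders on Random Regular Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The performance of decoded quantum interferometry (DQI) depends on an amplitude function and a decoder. The known limits for local decoders require a special form of the amplitude function. We remove this requirement for decoders of bounded radius. Let $B$ be a random regular constraint matrix over $\Z_q$ with fixed degrees and more constraints than variables, and let the right-hand side be uniformly random. With high probability over $B$, the following holds for all amplitude functions at once, however entangled or hard to prepare. If measurements of a fixed radius estimate the codeword symbols with average error at most $\eta$, then a classical map, in which each variable reads only the right-hand sides within a constant distance, matches the normalized expected cost of DQI with reliable decoding up to $\frac q2\sqrt\eta+\epsilon$. Like the amplitude function, this map may depend arbitrarily on $B$, and we do not show how to find it efficiently. Conversely, DQI with one work qudit per constraint attains the cost of every such map. The same comparison holds for constant-depth circuits on the factor graph that start from an arbitrary entangled state of bounded local dimension. For Max-$k$-XORSAT from the configuration model, with large $k$ and a bounded ratio of constraints to variables, it follows that Prange's polynomial-time algorithm outperforms DQI with every amplitude function that admits sufficiently accurate estimates of bounded radius.
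\end{abstract}

\section{Introduction}

DQI~\cite{dqi} is a quantum algorithm for problems of the form
\begin{equation}\label{eq:problem}
\min_{z\in\Z_q^n}\ \frac1m\sum_{j=1}^m f\big((Bz)_j+y_j\big),
\end{equation}
where $B\in\{0,1\}^{m\times n}$, $y\in\Z_q^m$ is the offset, and $f:\Z_q\to[0,1]$. The algorithm prepares a state $\ket\Phi=\sum_x\Phi(x)\ket x$ that favors patterns $x=Bz+y$ of low cost. It then projects this state onto the patterns that are possible for the given offset, by decoding the code $C=\ker B^\top$. The amplitude function $\Phi$ and the decoder are both designed for the matrix $B$, before the offset is known.

Augustino et al.~\cite{source} studied random matrices with $k$ ones in each row and $D$ ones in each column, and decoders that estimate a codeword symbol from nearby qudits. They proved that, if $\Phi(x)$ depends only on the total cost of $x$, such decoders confine DQI to the tree reconstruction threshold. Classical sampling is predicted to reach the same threshold.

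This leaves the amplitude function as a possible source of advantage. Shutty et al.~\cite{shutty} already use one that is not a function of the total cost, and it is natural to try states whose entanglement is adapted to $B$. With an unrestricted decoder no nontrivial limit is possible, since $\Phi$ can store good solutions for all offsets. For this reason, Augustino et al.\ argue that a general bound has to charge for the preparation of $\ket\Phi$~\cite[Section~8.2]{source}. We ask whether locality of the decoder can take the place of such a charge.

\begin{question}\label{q}
Suppose that $\ket\Phi$ is supplied for free and may depend on $B$ in any way. Which costs can DQI reach on random regular instances with a decoder of bounded radius?
\end{question}

\paragraph{Our results.}
The answer is given by a classical quantity. Call a map from offsets to assignments \emph{$R$-local} if each $z_a$ depends only on the offsets within distance $R$ of the variable $a$ in the factor graph. Such a map consists of one table of constant size for each variable, and it is evaluated in linear time. We prove that local maps match DQI with every amplitude function and every accurate decoder of bounded radius (Main Theorem~\ref{main:dqi}). For the purpose of optimization, an arbitrary state of $m$ qudits can thus be replaced by $O(m)$ classical bits. No conjecture about classical sampling is used.

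The bound is tight when DQI may use one work qudit per constraint (Proposition~\ref{prop:converse}). The proof also applies to constant-depth circuits with an arbitrary entangled initial state (Main Theorem~\ref{main:circuit}). At large degrees with $D/k$ bounded, it yields a comparison with a uniform classical algorithm (Corollary~\ref{cor:prange}).

\paragraph{Limitations.}
The radius of the estimates is an arbitrary constant, whereas~\cite{source} allows a logarithmic radius. The radius $R$ is obtained by compactness and is not explicit. The tables depend on $B$, and we only know how to find them in exponential time. We compare expected costs over a uniformly random offset, and make no claim about output distributions.

\paragraph{Related work.}
Jordan, Nguyen, and Zhou~\cite{jnz} independently related quantum message passing to reconstruction. Anschuetz, Gamarnik, and Lu~\cite{agl} bound DQI with polynomial amplitude functions at large degree through the overlap gap property. Comparisons between shallow quantum circuits and classical local algorithms appear in~\cite{hastings,bm,chm}. Section~\ref{sec:related} discusses these works and the origins of the techniques used here.

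\section{Overview of results}

\subsection{Main results}

Throughout, $q\ge2$ and $2\le k<D$ are fixed, $m\to\infty$, and $B$ is drawn from the configuration model or from Gallager's ensemble. Let $L_R(B)$ be the smallest expected value of~\eqref{eq:problem}, over a uniformly random offset, that an $R$-local map achieves. Let $\cost(\Phi)$ be the expectation of $\frac1m\sum_jf(x_j)$ in $\ket\Phi$. This is the expected cost of DQI when decoding is reliable. We also allow $\ket\Phi$ to include a work register of dimension $d$ at each constraint. Ordinary amplitude functions are the case $d=1$.

\begin{maintheorem}\label{main:dqi}
Fix integers $t,d\ge1$ and reals $\eta,\epsilon>0$. There is $R$ such that the following holds with probability $1-o(1)$ over $B$. Every state $\ket\Phi$ that admits $t$-local estimates with average error at most $\eta$ (Definition~\ref{def:estimates}) satisfies
$$
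L_R(B)\le\cost(\Phi)+\frac q2\sqrt\eta+\epsilon .
$$
\end{maintheorem}

The estimates only have to exist, and they need not be the ones that the decoder uses. A decoder of growing depth is therefore covered whenever its truncations to large constant depth are accurate. This is the case for belief propagation with quantum messages at every inverse temperature without reconstruction~\cite{source}.

The second result concerns general constraints. Constraint $j$ receives an independent uniform input $y_j\in\Z_q$ and has a cost $F_j\in[0,1]$ that depends on $y_j$ and on its $k$ variables, which take values in a fixed finite set. For example, $y_j$ may encode the signs of a $k$-SAT clause. Let $L_R(B,F)$ be the smallest expectation of $\frac1m\sum_jF_j$ over $R$-local maps.

A \emph{local circuit of depth $t$} has $t$ layers. Each layer applies unitaries to disjoint sets of nodes of diameter at most $t$ in the factor graph, and each unitary may depend on the inputs at its nodes. At the end, every variable is read from a measurement of its own register in the standard basis.

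\begin{maintheorem}\label{main:circuit}
Fix $t,d\ge1$ and $\epsilon>0$. There is $R$ such that the following holds with probability $1-o(1)$ over $B$. For all costs $F$, every local circuit of depth $t$ on registers of dimension $d$, started from any state that is independent of $y$, has expected cost at least $L_R(B,F)-\epsilon$. The gates and the initial state may depend arbitrarily on $B$ and $F$.
\end{maintheorem}

This includes the quantum approximate optimization algorithm (QAOA) at any fixed depth, with individually chosen angles and with any initial state that does not depend on the offset.

\subsection{Outline of the proof}

\paragraph{The input as a source of randomness.}
Suppose that we hold a sample $(y,z)$ from a distribution of low cost, where $y$ is unrelated to the true input $y^*$. Suppose also that the distribution has an exact local resampling step that changes $y_j$, fixes the other offsets, and makes $y_j$ nearly uniform. We can then use $y_j^*$ as the randomness of this step, so that $y_j=y_j^*$ with probability close to one. After one sweep over the constraints, $y$ nearly equals $y^*$. The distribution of $(y,z)$ has not changed at all, so the cost is still low.

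Exactness is essential, because a small error in one step could be amplified by the later steps. The measurement outcomes of an entangled state generally have no exact local resampling step. We construct a replacement that has one, in three stages.

\paragraph{A tensor network.}
A local estimate of the symbol $c_j$ yields a local operator that shifts $y_j$ and nearly fixes the state. Low cost and local decodability together therefore amount to low energy for a local Hamiltonian. This lets us discard $\ket\Phi$ and use instead a tensor network of constant bond dimension with nearly minimal energy (Section~\ref{sec:network}).

\paragraph{Factorization.}
After a few edges are cut and a few bonds are measured, the network outside a typical ball acts on the ball as a product state (Section~\ref{sec:tree}). The failure probability is small enough for a union bound over all choices of tensors. This is why the state may depend arbitrarily on $B$.

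\paragraph{Noise on the bonds.}
On the limiting tree, messages of finite dimension determine the conditional laws exactly. A local change perturbs infinitely many messages, however. We therefore add a small continuous random variable to every bond. For almost every noise strength, the perturbations are square summable, and the noise on a distant sphere absorbs them. This gives the required resampling step (Section~\ref{sec:sweep}).

\section{Preliminaries}

\subsection{Instances}

The factor graph $G$ has $m$ constraint nodes of degree $k$ and $n=mk/D$ variable nodes of degree $D$. The half-edges at each node are numbered. In both ensembles, the half-edges are divided into pairs of classes of linear size, and each pair is joined by an independent uniform matching. The configuration model has one pair. Gallager's ensemble has $k$ pairs, one for each layer, up to a relabeling of the constraints.

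With high probability there are $o(m)$ cycles of each fixed length. The absence of multiple edges has probability bounded away from zero, so conditioning on it preserves our statements.

\subsection{Local estimates}

Let $\omega=e^{2\pi i/q}$ and $Z^c\ket x=\omega^{c\cdot x}\ket x$. In the decoding problem of DQI, $c$ is uniform on $C=\ker B^\top$ and the decoder receives $Z^c\ket\Phi$. Let $N_t(j)$ be the set of constraints within distance $2t$ of $j$, and let $V_t(j)$ be the set of variables within distance $2t-1$ of $j$.

\begin{definition}\label{def:estimates}
The state $\ket\Phi$ \emph{admits $t$-local estimates with average error at most $\eta$} if, for each $j$, there is a POVM on the registers of $N_t(j)$ whose outcome $\hat c_j$ on $Z^c\ket\Phi$ satisfies $\frac1m\sum_j\Pr[\hat c_j\ne c_j]\le\eta$. The POVMs need not be jointly measurable.
\end{definition}

We use two known facts.
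\begin{enumerate}
\item[(F1)] For $d=1$ and a decoder that recovers $c$ with probability $1-\varepsilon>0$, the expected cost of DQI over a uniform offset is within $2\sqrt\varepsilon$ of $\cost(\Phi)$ (\cite{shutty}; \cite[Theorem~3.3]{source}).
\item[(F2)] Fix $t$. With probability $1-o(1)$ over $B$, all but $o(m)$ constraints $j$ have the following property. The ball of radius $2t$ around $j$ is a tree, and every vector of $\operatorname{im}B$ supported in $N_t(j)$ equals $Bu$ for some $u$ supported in $V_t(j)$~\cite[Lemma~5.1 and Theorem~5.5]{source}.
\end{enumerate}
Fact~(F1) serves only to interpret $\cost(\Phi)$.

\subsection{Shifts and the comparison theorem}

Fix $d$ and a finite set $\Sigma$. Give each variable a register with basis $\Sigma$, and give each constraint a register with basis $\Z_q\times[d]$. We write $w_v$ for the symbol at node $v$, $z_a$ for the symbol at variable $a$, and $y_j$ for the first component of the symbol at constraint $j$. The costs $F_j$ are then diagonal operators.

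\begin{definition}
An \emph{$r$-shift at $j$} is an operator $U_j$ with $\|U_j\|\le1$ that acts on the nodes within distance $r$ of $j$ and, for every $y$, maps the subspace with offsets $y$ into the subspace with offsets $y+e_j$.
\end{definition}

Both main theorems follow from the next statement, in which $\re U=(U+U^\dagger)/2$.

\begin{theorem}[Comparison theorem]\label{thm:compare}
Fix $d$, $\Sigma$, $r\ge1$, and $\lambda,\epsilon>0$. There is $R$ such that the following holds with probability $1-o(1)$ over $B$. For all costs $F_j$ and all $r$-shifts $U_j$, the smallest eigenvalue $E_0$ of
$$
H=\sum_{j=1}^mH_j,\qquad H_j=F_j+\lambda(I-\re U_j),
$$
satisfies
$$
L_R(B,F)\le\frac{E_0}m+\frac{q^2}{32\lambda}+\epsilon .
$$
\end{theorem}

Sections~\ref{sec:network}--\ref{sec:sweep} prove this theorem. In these sections, $c$ and $C$ denote positive constants that do not depend on $m$, $G$, or the choice of $F_j$ and $U_j$.

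\section{A tensor network of low energy}\label{sec:network}

A \emph{network} places a copy of $\mathbb C^\chi$ on each half-edge. Each node $v$ has a completely positive map $\mathcal W_v$ from operators on its half-edges to operators on its register. Each edge $e$ has a positive semidefinite operator $J_e$ on its two half-edges. The unnormalized state of the network is
$$
\rho=\Big(\bigotimes_v\mathcal W_v\Big)\Big(\bigotimes_eJ_e\Big),
$$
and its \emph{weight} is $\tr\rho$. The state is linear and monotone in each $J_e$. Let $\Omega=\sum_{i,i'}\ket{ii}\bra{i'i'}$, so that $\Omega\le\chi I$. Given $\kappa>0$, a \emph{cut} edge has $J_e=I$, and an \emph{uncut} edge has $J_e=\bar J=\Omega+\kappa I$.

\begin{lemma}\label{lem:network}
For every $\epsilon>0$ there are $\chi$, a finite set $\mathfrak W$ of nonzero node maps, and $\kappa,p\in(0,1)$ with the following property. For every $G$ and every $H$ as in Theorem~\ref{thm:compare}, one can assign maps from $\mathfrak W$ to the nodes so that, whenever at most a fraction $2p$ of the edges is cut,
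$$
\tr(\rho H)/\tr\rho\le E_0+\epsilon m .
$$
\end{lemma}

\begin{proof}
By rounding, we may assume that the terms $H_j$ belong to a fixed finite set. This changes $H$ by at most $\epsilon m/4$ in norm. Color the terms with a bounded number of colors so that terms of the same color have disjoint supports, and let $H^{(i)}$ be the sum of the terms of color $i$. Set
$$
P=\prod_ie^{-\tau H^{(i)}},\qquad T=PP^\dagger,\qquad M=T^N .
$$

\emph{The product formula.} If $A$ acts on $s$ nodes, its $l$-fold commutator with $H$ has norm at most $\|A\|C^l\prod_{i<l}(s+Ci)$. Summing the exponential series gives $\|e^{\tau H}Ae^{-\tau H}\|\le C^s\|A\|$ for small $\tau$.

Let $Q(\tau)=e^{\tau H}P$, and let $P_i$ be the product of the factors of $P$ before the $i$-th. Then
$$
Q'Q^{-1}=e^{\tau H}\sum_i\big(H^{(i)}-P_iH^{(i)}P_i^{-1}\big)e^{-\tau H}.
$$
The sum consists of $m$ operators of bounded support and norm $O(\tau)$. Hence $\|Q'Q^{-1}\|\le C\tau m$, and $\|Q^{\pm1}\|\le e^{C\tau^2m}$. It follows that
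\begin{equation}\label{eq:trotter}
e^{-C_1\tau^2m}e^{-2\tau H}\le T\le e^{C_1\tau^2m}e^{-2\tau H},
\end{equation}
where $C_1$ does not depend on $\tau$ or $N$.

\emph{The network.} The operator $M$ is a circuit of bounded depth whose gates $e^{-\tau H_j}$ are invertible. Expand each gate in products of matrix units, and copy the summation index along a spanning tree of its ball. This writes $M=\sum_{\mathbf i}\bigotimes_vM_v(\mathbf i)$, where $\mathbf i$ assigns an index in a bounded set $[\chi]$ to each edge, and $M_v$ depends only on the indices at $v$. Define
$$
\mathcal W_v(X)=\sum_{\mathbf i,\mathbf i'}X_{\mathbf i\mathbf i'}M_v(\mathbf i)M_v(\mathbf i')^\dagger .
$$
Only finitely many maps arise. If $J_e=\Omega$ on all edges, the state is $MM^\dagger=T^{2N}$.

\emph{Cut edges.} Let $\rho_Y$ be the state with $J_e=I$ on a set $Y$ of edges and $J_e=\Omega$ elsewhere. It is a sum of at most $\chi^{2|Y|}$ terms $M'M'^\dagger$. Each $M'$ arises from $M$ by replacing the gates whose spanning trees meet $Y$ with bounded operators on the same supports.

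Write each replaced gate as a bounded operator times the original gate, and move this operator to the left by conjugation. This gives $M'=AM$, where $A$ is a product of $O(|Y|)$ operators of bounded support and bounded norm. Since $\tr(T^{-1}M'M'^\dagger)\le\|P^{-1}AP\|^2\tr T^{2N-1}$, we obtain
$$
\tr(T^{-1}\rho_Y)\le C_2^{|Y|}\tr T^{2N-1},
$$
where $C_2$ depends on $\tau$ and $N$ but not on $\kappa$ or $p$.

If $Y_0$ is the set of cut edges, then $\rho=\sum_{Y\supseteq Y_0}\kappa^{|Y\setminus Y_0|}\rho_Y$. Monotonicity gives $\tr\rho\ge\chi^{-|Y_0|}\tr T^{2N}$. Let $\mathcal D=e^{O(m)}$ be the dimension of the whole system. By H\"older's inequality and~\eqref{eq:trotter},
$$
\frac{\tr T^{2N-1}}{\tr T^{2N}}\le\frac{\mathcal D^{1/2N}}{\|T\|}\le\mathcal D^{1/2N}e^{2\tau E_0+C_1\tau^2m}.
$$
Also $e^{2\tau H}\le e^{C_1\tau^2m}T^{-1}$ by~\eqref{eq:trotter}. Jensen's inequality now yields
$$
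2\tau\frac{\tr(\rho H)}{\tr\rho}\le2\tau E_0+2C_1\tau^2m+\frac{\ln\mathcal D}{2N}+|Y_0|\ln(C_2\chi)+mk\ln(1+C_2\kappa).
$$
Choose $\tau$ small, then $N$ large, and then $\kappa$ and $p$ small.
\end{proof}

\section{From random graphs to trees}\label{sec:tree}

\subsection{Cavity states factorize}

Fix $\chi,\mathfrak W,\kappa,p$. To \emph{contract} a part of the network means to apply its node maps to its edge operators and to trace out its registers. The result is a positive functional on the half-edges that remain open, and we identify it with a positive semidefinite matrix.

For a set $S$ of nodes, contract all nodes outside $S$ and all edges that do not meet $S$. After normalization, this gives the \emph{cavity state} $\varrho_S$ on the outer half-edges of the edges that leave $S$.

We modify the network at random. First, cut each edge independently with probability $p$, and call the half-edges of cut edges \emph{dangling}. Second, choose $i$ uniformly from $\{0,\dots,\lceil\ln m\rceil-1\}$, and \emph{pin} $i$ distinct, uniformly random dangling half-edges. To pin a half-edge, replace its factor $I$ by an element of a fixed informationally complete POVM with positive definite elements. The outcomes are drawn with probability proportional to the resulting weight. The average of the normalized state over the outcomes is then the normalized state before pinning.

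Call a state on several half-edges \emph{$\theta$-bad} if its trace distance from the product of its marginals exceeds $\theta$.

\begin{lemma}[Uniform factorization]\label{lem:factor}
There are sets $\mathcal G_m$ of graphs, of probability $1-o(1)$, with the following property. Take any sequence $G_m\in\mathcal G_m$, any assignments of maps from $\mathfrak W$, and any fixed $K$ and $\theta>0$. Then the expected number of connected sets $S$ of at most $K$ nodes that do not induce a tree, or whose cavity state is $\theta$-bad, is $o(m)$.
\end{lemma}

\begin{proof}
Let $\varrho$ be the joint state of the unpinned dangling half-edges, obtained by contracting everything else. Call a tuple of dangling half-edges bad if it contains a pinned half-edge or if its marginal in $\varrho$ is $\theta$-bad. With probability $1-o(1)$, every class has $\Theta(m)$ dangling half-edges, and we work on this event.

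\emph{Step 1: most tuples are not bad.} Fix the graph, the maps, and the cuts. Measure all dangling half-edges with the POVM in a uniformly random order. Let $u_i$ be the expected conditional entropy of outcome $i+1$ given the first $i$ outcomes. This sequence is bounded and nonincreasing.

Given the first $i$ outcomes, the expected relative entropy between the law of the next $s$ outcomes and the product of its marginals is $\sum_{l<s}(u_i-u_{i+l})$. Its average over $i<\lceil\ln m\rceil$ is $O(s^2/\ln m)$. By Pinsker's inequality and informational completeness, the fraction of bad $s$-tuples tends to zero in probability. The convergence is uniform over graphs and maps.

\emph{Step 2: the graph rarely selects bad tuples.} Now let the graph be random. Condition on the set of dangling half-edges and on the uncut edges. The cut edges then form uniform matchings between the dangling half-edges of paired classes. Fix an assignment of maps, the pinned half-edges, and their outcomes. There are $e^{O(m)}$ such choices. Each determines $\varrho$ without reference to the matchings.

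Consider a choice for which at most a fraction $\gamma$ of the $s$-tuples is bad, for every $s\le KD$. Call a component of the uncut graph \emph{defective} if it has at most $K$ nodes, induces a tree in $G$, and has its dangling half-edges matched to a bad tuple. If $\theta m$ components are defective, then some $\lceil c_1m\rceil$ of them are pairwise nonadjacent in $G$. We take $c_1>0$ so small that these components and their partners use less than half of the dangling half-edges of each class.

For a specified list of $\lceil c_1m\rceil$ components, reveal the partners one component at a time. Each new tuple is bad with conditional probability at most $C\gamma$. There are at most $2^{m+n}$ lists. The probability that some choice has $\theta m$ defective components is therefore at most
$$
e^{O(m)}\,2^{m+n}(C\gamma)^{c_1m},
$$
which tends to zero when $\gamma$ is a small enough constant.

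By Markov's inequality, all but a fraction $o(1)$ of the graphs have conditional probability $o(1)$, over the cuts, of this event. A diagonal argument gives sets $\mathcal G_m$ on which this holds for every fixed $K$ and rational $\theta$, and on which there are $o(m)$ cycles of each fixed length. Together with Step~1, this bounds the expected number of defective components by $\theta m+o(m)$ on $\mathcal G_m$. Lowering $\theta$ can only increase that number, so it is $o(m)$.

\emph{Step 3: from components to all small sets.} Only $o(m)$ of the sets $S$ contain a cycle or meet an edge with a pinned half-edge. For any other $S$, the state $\varrho_S$ does not depend on which of the edges that meet $S$ are cut. Change the status of these edges so that $S$ becomes a component.

This changes the joint probability of the cuts, the pinned half-edges, and their outcomes by a bounded factor. Indeed, boundedly many edges change, only $O(\ln m)$ half-edges are pinned, and $\kappa I\le\bar J\le(\chi+\kappa)I$. The expected number of sets with a bad cavity state is thus at most a constant times the expected number of defective components, plus $o(m)$.
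\end{proof}

\subsection{The limiting tree}\label{sec:limit}

For a half-edge $h$, remove its edge, put $I$ on the opposite half-edge, and contract the rest of the network. The normalized result $\bar a_h$ is the \emph{prior message} sent through $h$. If a matrix $a$ is sent into an edge with operator $J$, the other end receives
$$
Ja=\tr_1[J(a\otimes I)],
$$
where the partial trace is over the sending half-edge. We also write $J(a,a')=\tr[J(a\otimes a')]$.

Let $h$ be an outer half-edge of a bounded set $S$. Then $\bar a_h$ is obtained by testing the other factors of $\varrho_S$ against an operator of bounded condition number, and normalizing. Hence, if $\varrho_S$ is close to a product state, it is close to $\bigotimes_h\bar a_h$.

Take a sequence $G_m\in\mathcal G_m$ with Hamiltonians as in Theorem~\ref{thm:compare} and networks as in Lemma~\ref{lem:network}. Mark the graph with the node maps, the cuts, the prior messages, and the operators $F_j$ and $U_j$. The marks lie in a compact space. Along a subsequence, $E_0/m$ converges to a number $e_0$, and the graph seen from a uniformly random root converges locally in law to a marked $(k,D)$-regular tree. We call its marks the \emph{environment}. The limit has three properties.
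\begin{enumerate}
\item[(T1)] It satisfies the mass transport principle, as every local limit of finite graphs does~\cite{al}.
\item[(T2)] For $h$ at node $v$, the message $\bar a_h$ is the normalized contraction of $\mathcal W_v$ with the matrices that $v$ receives from the prior messages on its other edges.
\item[(T3)] Let $\rho_j$ be the normalized state of the ball of radius $r$ around the root constraint $j$, with the prior messages on its outer half-edges. Then $\E\tr(\rho_jH_j)\le e_0+\epsilon$.
\end{enumerate}
Property~(T2) is Lemma~\ref{lem:factor} for $S=\{v\}$. Property~(T3) follows from Lemmas~\ref{lem:network} and~\ref{lem:factor}, since the reduced state of a ball is a continuous function of its cavity state.

\section{A classical sweep on the tree}\label{sec:sweep}

\subsection{Observations and posterior messages}

Fix a symmetric probability density $\varphi$ on the Hermitian operators on $\mathbb C^\chi\otimes\mathbb C^\chi$, with $\sqrt\varphi$ smooth and compactly supported in $\{\|\Xi\|<1\}$. For $0\le\sigma\le\kappa/2$, give each uncut edge the operator
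$$
J_e=\bar J+\sigma\Xi_e .
$$
An \emph{observation} is a collection $O=((w_v)_v,(\Xi_e)_e)$. On a finite graph, its law is proportional to $\bra w\rho\ket w\prod_e\varphi(d\Xi_e)$. Since $\varphi$ has mean zero, averaging over $\Xi_e$ restores $\bar J$. The cavity states and the environment therefore do not depend on $\sigma$.

On the tree, we condition on the environment. For a finite subtree $S$, let $O_S$ consist of the symbols on $S$ and the noise on the edges that meet $S$. Let $\rho_S(\Xi)$ be the unnormalized state of $S$ with the prior messages on its outer half-edges. We give $O_S$ the law
\begin{equation}\label{eq:law}
\text{const}\cdot\bra{w_S}\rho_S(\Xi)\ket{w_S}\prod_e\varphi(d\Xi_e).
\end{equation}
These laws are consistent by~(T2). By Lemma~\ref{lem:factor}, for every $\sigma$ the resulting process and its environment are the local limit of those on $G_m$.

For a half-edge $h$ at $v$, the \emph{half-tree behind $h$} is the component of $v$ after the edge of $h$ is removed. Contract its first $l$ levels with the observed symbols and noise in place, and with prior messages at the bottom. This gives a matrix $A_h^{(l)}$ on $h$. By~(T2), the weights $\tr A_h^{(l)}$ define, after normalization, a law $\mathbb P_h$ of the observations in the half-tree. Under this law, $a_h^{(l)}=A_h^{(l)}/\tr A_h^{(l)}$ is a bounded martingale. Its limit $a_h$ is the \emph{posterior message}.

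Every uncut edge operator lies between $\frac\kappa2I$ and $(\chi+2)I$. Hence the true law of the half-tree has a density with respect to $\mathbb P_h$ that is bounded above and below. Moreover, every matrix received from a normalized message along an uncut edge lies in
$$
\mathcal K=\{b:\tfrac\kappa2I\le b\le(\chi+2)I\}.
$$
Letting $l\to\infty$ in the corresponding identities for finite trees gives two facts.
\begin{enumerate}
\item[(M1)] For $h$ at $v$, the message $a_h$ is the normalized contraction of $\bra{w_v}\mathcal W_v(\cdot)\ket{w_v}$ with the matrices that $v$ receives from the posterior messages on its other edges.
\item[(M2)] Given all observations other than $O_S$, the law of $O_S$ is~\eqref{eq:law} with posterior messages in place of prior messages.
\end{enumerate}

\subsection{Influences are square summable}

Let $g$ be a half-edge in the half-tree behind $h$ that lies on an uncut edge and receives a matrix traveling towards $h$. Fix the observations on the path from $g$ to $h$ and the messages that enter this path from the side. By~(M1), the matrix $b$ received at $g$ then determines $a_h$ through a map
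$$
\mathcal R(b)=\frac{\mathcal Mb}{\tr\mathcal Mb},
$$
where $\mathcal M$ is linear and positive. The \emph{influence} $\delta(g,h)$ is the diameter of $\mathcal R(\mathcal K)$ in the Hilbert--Schmidt norm $|\cdot|$. For all other pairs we set $\delta(g,h)=0$.

\begin{lemma}\label{lem:influence}
For almost every $\sigma\in[\kappa/4,\kappa/2]$ and almost every environment, every half-edge $g$ satisfies $\sum_h\E\,\delta(g,h)^2<\infty$, where the expectation is over the observations.
\end{lemma}

\begin{proof}
By positivity, the values of $\tr\mathcal Mb$ on $\mathcal K$ agree up to a constant factor. A direct computation gives
\begin{equation}\label{eq:fractional}
\mathcal R(b')-\mathcal R(b)=\frac{\tr\mathcal Mb}{\tr\mathcal Mb'}\,D\mathcal R(b)(b'-b).
\end{equation}
Thus $\delta(g,h)\le C\|D\mathcal R(b)\|$ for every $b\in\mathcal K$. The second derivative of $\psi(b)=|\mathcal Mb|^2/\tr\mathcal Mb$ in a direction $u$ is $2\tr(\mathcal Mb)\,|D\mathcal R(b)u|^2$. Along a segment $b=b_0+su$ in $\mathcal K$, differentiating~\eqref{eq:fractional} shows that $D\mathcal R(b)u=(\tr\mathcal Mb_0/\tr\mathcal Mb)^2D\mathcal R(b_0)u$. Therefore
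\begin{equation}\label{eq:convex}
\frac{d^2}{ds^2}\psi(b_0+su)\ge c\,\tr(\mathcal Mb_0)\,|D\mathcal R(b_0)u|^2 .
\end{equation}

Fix the environment, $h$, and a depth $l$. Give each uncut edge its own strength $\sigma_e\in[0,\kappa/2]$, and let $Q=\E_{\mathbb P_h}|a_h^{(l)}|^2\in[0,1]$. Up to a normalization that does not depend on the strengths, $Q$ is the integral of $|A_h^{(l)}|^2/\tr A_h^{(l)}$ against counting measure on the symbols and $\varphi$ on the noise.

Let $e$ be the edge of $g$, and let $a$ be the normalized message sent along $e$ towards $g$. Then $g$ receives $b_0+\sigma_eu$, with $b_0=\bar Ja$ and $u=\Xi_ea$. Under $\varphi$, the vector $u$ is symmetric. Its covariance is at least $cI$, because $|a|\ge\chi^{-1/2}$. Hence $\partial Q/\partial\sigma_e$ vanishes at $\sigma_e=0$, and~\eqref{eq:convex} gives
$$
\frac{\partial^2Q}{\partial\sigma_e^2}\ge c\,\E_{\mathbb P_h}\delta^{(l)}(g,h)^2 ,
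$$
where $\delta^{(l)}$ is the influence computed at depth $l$. The right-hand side does not depend on $\sigma_e$, since $\delta^{(l)}(g,h)$ does not involve $\Xi_e$. With all strengths equal to $\sigma$, it follows that
$$
\frac{dQ}{d\sigma}\ge c\,\sigma\sum_g\E_{\mathbb P_h}\delta^{(l)}(g,h)^2 .
$$

Integrate over $\sigma$ and let $l\to\infty$. The side messages converge, so Fatou's lemma and the bounded density give
$$
\int_{\kappa/4}^{\kappa/2}\sum_g\E\,\delta(g,h)^2\,d\sigma\le C .
$$
Now average over the environment, with $h$ as the root. By~(T1), the same bound holds with $g$ as the root and the sum taken over $h$. For almost every $\sigma$, the sum is thus almost surely finite at the root, and hence at every half-edge.
\end{proof}

From now on, $\sigma$ is fixed to be such a value.

\subsection{An exact local resampling step}

Let $S$ be the ball of radius $\ell>r$ around a constraint $j$. Let $X_j$ consist of the following data:
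\begin{itemize}
\item all observations other than $O_S$;
\item the offsets $y_i$ for $i\ne j$;
\item for each uncut edge leaving $S$, the matrix received at its outer end, normalized to trace one.
\end{itemize}
The \emph{update at $j$} resamples $O_S$ from its conditional law given $X_j$, and then recomputes the messages in $S$ by~(M1).

The update preserves the law of the observations exactly. By~(M2), it reads only the environment, observations, and messages within distance $\ell+1$ of $j$. It also changes no message sent by a node outside $S$. The messages directed towards $S$ depend only on outside observations. Those directed away from $S$ are determined, through~(M1), by the outside observations and the third part of $X_j$.

It remains to show that the update makes $y_j$ nearly uniform. Let $\Delta_j=1-\tr(\rho_j\re U_j)$.

\begin{lemma}\label{lem:uniform}
For almost every environment,
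$$
\limsup_{\ell\to\infty}\ \E\,\big\|\Pr[y_j\in\cdot\mid X_j]-\mathrm{Unif}(\Z_q)\big\|_{\mathrm{TV}}\le\frac q4\sqrt{2\Delta_j}.
$$
\end{lemma}

\begin{proof}
Let $\beta_\ell$ be the total variation distance between the laws of $(y_j,X_j)$ and $(y_j+1,X_j)$. A shift by $s$ changes the law by at most $\min(s,q-s)\beta_\ell$. Averaging over $s$ bounds the expectation in the lemma by $q\beta_\ell/4$. We must therefore show that $\limsup_\ell\beta_\ell\le\sqrt{2\Delta_j}$.

\emph{Step 1: a coupling that changes only a bounded ball.} Let $S_0$ be the ball of radius $r$ around $j$, and consider any finite subtree containing $S_0$. Let $\Pi_\xi$ project onto a given value $\xi$ of all its offsets and all its symbols outside $S_0$. Let $\xi^+$ be the same value with $y_j$ increased by one. Since $U_j\Pi_\xi=\Pi_{\xi^+}U_j\Pi_\xi$ and $\|U_j\|\le1$, every positive semidefinite $\rho$ satisfies
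$$
|\tr(\rho U_j)|\le\sum_\xi\sqrt{\tr(\rho\Pi_\xi)\tr(\rho\Pi_{\xi^+})}.
$$
Apply this to the state of the subtree for each value of the noise $\Xi$, and integrate. The laws of $(\xi,\Xi)$ and $(\xi^+,\Xi)$ then have Bhattacharyya coefficient at least $1-\Delta_j$. Their total variation distance is therefore at most $\sqrt{2\Delta_j}$.

This bound passes to the infinite tree. We can thus couple two copies $O,O'$ of the observations so that, except with probability $\sqrt{2\Delta_j}$, they differ only in the symbols on $S_0$ and satisfy $y'=y+e_j$.

\emph{Step 2: separating the boundary edges.} Let $e$ be an uncut edge leaving $S$. Write $a_e$ and $a_e^{\mathrm{in}}$ for the posterior messages sent into $e$ from its inner and outer ends. Let $s_e=J_e(\cdot,a_e^{\mathrm{in}})$ be the unnormalized matrix received at the inner end. It is an affine function of $\Xi_e$.

Let $Y$ consist of all the $s_e$ and all observations except the noise on the edges leaving $S$. By~(M2), the contraction that weights the boundary noise depends on it only through the $s_e$. Given $Y$, the variables $\Xi_e$ on these edges are therefore independent, with laws $\varphi(\cdot\mid s_e)$. The message $a_e$ is a function of $Y$ that does not depend on $s_e$.

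When the coupling succeeds, $Y$ and $Y'$ differ only in the symbols on $S_0$. It then remains to couple the normalized matrices $J_e(a_e,\cdot)$ given $Y$ with the normalized matrices $J_e(a_e',\cdot)$ given $Y'$.

\emph{Step 3: absorbing the change at one edge.} Drop the index $e$, and define a map $\Theta$ on edge operators by
$$
(\Theta J)(u,v)=J(u,v)+\tr(u)\Big[\frac{J(a',a^{\mathrm{in}})}{J(a,a^{\mathrm{in}})}\,J(a,v)-J(a',v)\Big].
$$
Then $(\Theta J)(\cdot,a^{\mathrm{in}})=J(\cdot,a^{\mathrm{in}})$, so $\Theta$ preserves $s$. Also $(\Theta J)(a',\cdot)$ is a positive multiple of $J(a,\cdot)$.

View $\Theta$ as a map of the noise $\Xi$. Write $\mathsf h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ for the squared Hellinger distance. By data processing, the squared Hellinger distance between the two laws of the normalized matrix is at most
$$
\zeta=\mathsf h^2\big(\Theta_*\varphi(\cdot\mid s),\,\varphi(\cdot\mid s)\big).
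$$
Since $\Theta$ preserves $s$, the average of $\zeta$ under $\varphi$ equals $\mathsf h^2(\Theta_*\varphi,\varphi)$.

On the unit ball, $\Theta$ differs from the identity by at most $C|a-a'|$ in the $C^1$ norm, because $J(a,a^{\mathrm{in}})\ge\kappa/2$. As $\sqrt\varphi$ is smooth, a change of variables gives
$$
\mathsf h^2(\Theta_*\varphi,\varphi)\le C|a-a'|^2
$$
when $|a-a'|$ is small. Otherwise the bound holds trivially.

\emph{Step 4: summing over the boundary.} Fix one of the finitely many possible values of the symbols of $O'$ on $S_0$. Then $a_e$, $a_e'$, and $a_e^{\mathrm{in}}$ do not depend on $\Xi_e$. Given all other observations, $\Xi_e$ has a bounded density with respect to $\varphi$. Hence $\E\zeta_e\le C\,\E|a_e-a_e'|^2$.

Moreover, $|a_e-a_e'|\le\delta(g,h)$. Here $h$ is the inner half-edge of $e$, and $g$ is the receiving half-edge of the edge by which the path from $j$ to $e$ leaves $S_0$. There are boundedly many such $g$, so Lemma~\ref{lem:influence} gives $\E\sum_e\zeta_e\to0$ as $\ell\to\infty$. This remains true after summing over the possible symbols on $S_0$.

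The squared Hellinger distance is subadditive over independent coordinates, and total variation is at most $\mathsf h$. Therefore $\beta_\ell\le\sqrt{2\Delta_j}+o(1)$.
\end{proof}

\subsection{Proof of the comparison theorem}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
We prove the bound with $4\epsilon$ in place of $\epsilon$, for all graphs in $\mathcal G_m$ and all large $m$. Suppose that no $R$ has this property. Since $L_R$ is nonincreasing in $R$, there is a sequence of graphs in $\mathcal G_m$, with $m\to\infty$, and of Hamiltonians along which the bound eventually fails for every fixed $R$. Pass to the limit of Section~\ref{sec:limit}.

\emph{The sweep.} On the tree, draw observations and compute their posterior messages. Independently, give each constraint a uniform input $y_j^*\in\Z_q$ and a uniform time in $[0,1]$. Update every constraint once, in the order of the times.

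In the update at $j$, first draw the new value of $y_j$ from its conditional law given $X_j$, using a maximal coupling with $y_j^*$. Then draw the rest of $O_S$ given $X_j$ and $y_j$. The input $y_j^*$ has not been used before, so this is exactly the update defined above.

Each update overlaps boundedly many others. The expected number of chains of $s$ overlapping updates that start at a given constraint and have decreasing times is therefore at most $C^s/s!$. Thus the state on any finite set depends on finitely many updates, and the sweep is well defined. Given the environment and the times, the state has the stationary law before each update and at the end.

\emph{The cost.} Later updates do not change $y_j$. The final assignment $z$ therefore satisfies
$$
\E F_j(y_j^*,z)\le\E\tr(\rho_jF_j)+\Pr[y_j\ne y_j^*].
$$
By Lemma~\ref{lem:uniform} and bounded convergence, for large $\ell$ the last term is at most
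$$
\frac q4\,\E\sqrt{2\Delta_j}+\epsilon\le\lambda\,\E\Delta_j+\frac{q^2}{32\lambda}+\epsilon .
$$
With~(T3), this gives $\E F_j(y_j^*,z)\le e_0+q^2/(32\lambda)+2\epsilon$.

\emph{Return to finite graphs.} The output at a variable is a measurable function of the tree rooted at that variable. Its arguments are the environment, the initial observations, the times, the random coins, and the inputs $y^*$. Choose finite partitions of the mark spaces whose diameters tend to zero and whose cell boundaries have probability zero. For a large $R$ and a fine enough partition, some function of the ball of radius $R$ with discretized marks agrees with the output except with probability $\epsilon/(2k)$.

Apply this function on $G_m$, with observations sampled from the finite network. Variables whose balls are not trees receive an arbitrary value. By local convergence, the expected cost is eventually at most $E_0/m+q^2/(32\lambda)+3\epsilon$.

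All marks other than $y^*$ are independent of $y^*$. We may therefore fix values of these marks for which the same bound holds. What remains is a deterministic $R$-local map. This contradicts the choice of the sequence.
\end{proof}

\section{Consequences for DQI and local circuits}

\subsection{Every amplitude function}

\begin{proof}[Proof of Main Theorem~\ref{main:dqi}]
Take $\Sigma=\Z_q$ and $F_j=f((Bz)_j+y_j)$. Consider the state
$$
\ket\Psi=\ket\Phi\otimes q^{-n/2}\sum_z\ket z,
$$
and label its basis by $y=x-Bz$ and $z$ in place of $x$ and $z$. The expectation of $\frac1m\sum_jF_j$ in $\ket\Psi$ is $\cost(\Phi)$.

\emph{From an estimate to an operator.} Let $j$ have the property in~(F2), and let $\{E_s\}$ be its POVM, with error $\eta_j$. The operator $V=\sum_s\omega^{-s}E_s$ has norm at most one, and so does
$$
\bar V=\E_{c\in C}\ \omega^{c_j}Z^{-c}VZ^c .
$$
This operator acts on $N_t(j)$. It satisfies $\bra\Phi\bar V\ket\Phi=\E\,\omega^{c_j-\hat c_j}$, whose real part is at least $1-2\eta_j$.

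By character orthogonality, a matrix element of $\bar V$ from $x$ to $x'$ vanishes unless $x'-x-e_j\in C^\perp=\operatorname{im}B$. By~(F2), we then have $x'=x+e_j+Bu$ with $u$ supported in $V_t(j)$.

\emph{From the operator to a shift.} The ball is a tree, so $u$ can be recovered from $Bu$ by linear operations, starting at the leaves. Let $\Lambda$ be a linear map on the coordinates $N_t(j)$ with $\Lambda Bu=u$ for all such $u$. Let $W\ket{x,z}=\ket{x,z+\Lambda x}$, and let $U_j$ be $W\bar VW^{-1}$ followed by the translation of $z$ by $-\Lambda e_j$.

This operator has norm at most one. It sends $(x,z)$ to combinations of pairs $(x+e_j+Bu,z+u)$, so it adds $e_j$ to $y$. In the coordinates $(y,z)$ it acts within distance $2t+1$ of $j$. It is therefore a $(2t+1)$-shift. Translations of $z$ fix the uniform superposition, so $\bra\Psi U_j\ket\Psi=\bra\Phi\bar V\ket\Phi$.

Set $U_j=0$ at the $o(m)$ remaining constraints. Then $E_0/m\le\cost(\Phi)+2\lambda\eta+o(1)$. Apply Theorem~\ref{thm:compare} with $\epsilon/2$ and $\lambda=q/(8\sqrt\eta)$, for which $2\lambda\eta+q^2/(32\lambda)=\frac q2\sqrt\eta$.
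\end{proof}

\subsection{The bound is attained}

\begin{proposition}\label{prop:converse}
For every $B$ and $R$, there is a state $\ket\Phi$ with one work qudit per constraint such that $\cost(\Phi)=L_R(B)$, the codeword can be recovered with certainty, and $\ket\Phi$ admits $(R+1)$-local estimates without error.
\end{proposition}

\begin{proof}
Let $A$ be an optimal $R$-local map, and set
$$
\ket\Phi=q^{-m/2}\sum_{u\in\Z_q^m}\ket{u+BA(u)}\ket u .
$$
Its cost is $L_R(B)$. For $c\in C$, the operator $Z^c$ multiplies the term $u$ by $\omega^{c\cdot u}$. Subtracting $u+BA(u)$ from the first register leaves the work qudits in the Fourier basis state of $c$.

To read $c_j$ alone, it suffices to uncompute the entries that depend on $u_j$. This uses only registers within distance $2R+2$ of $j$.
\end{proof}

The codeword states are orthogonal, so all cosets of $\operatorname{im}B$ have the same mass, and DQI with this state has expected cost exactly $L_R(B)$. Together with Main Theorem~\ref{main:dqi}, this answers Question~\ref{q} when work qudits are allowed. Up to an arbitrarily small error, the attainable costs are exactly those of local maps.

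\subsection{Circuits with entangled initial states}

\begin{proof}[Proof of Main Theorem~\ref{main:circuit}]
Add a register $y_j$ in uniform superposition at each constraint, and run the circuit with its gates controlled by these registers. Let $V$ be the resulting unitary, and let $\mathsf X_j$ add one to $y_j$.

Since $V$ preserves every $y_i$ and has depth $t$, the operator $U_j=V\mathsf X_jV^\dagger$ is a $t^2$-shift. It has expectation one in the final state. Let $\Sigma$ be the basis of a variable register, and compose $F_j$ with the readout. Then $E_0/m$ is at most the expected cost of the circuit, for every $\lambda$. Apply Theorem~\ref{thm:compare} with $\epsilon/2$ and $\lambda=q^2/(16\epsilon)$.
\end{proof}

\subsection{Comparison with Prange's algorithm}

Main Theorem~\ref{main:dqi} transfers any limit on local maps to all amplitude functions. We illustrate this with an overlap argument of the kind used in~\cite{gs,rv,agl}. Prange's algorithm solves a maximal linearly independent set of equations. On average over the offset, it satisfies a fraction $\frac12+\operatorname{rank}(B)/(2m)$ of a binary system.

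\begin{corollary}\label{cor:prange}
For every $\alpha>0$ there is $k_0$ with the following property. Fix $k_0\le k<D$, $t$, $d$, and $\eta>0$, and consider Max-$k$-XORSAT from the configuration model. With probability $1-o(1)$ over $B$, every $\ket\Phi$ that admits $t$-local estimates with average error at most $\eta$ satisfies
$$
1-\cost(\Phi)\le\frac12+\alpha\sqrt{k/D}+\sqrt\eta,
$$
while Prange's algorithm reaches a satisfied fraction of at least $\frac12+k/(4D)$.
\end{corollary}

If $D/k$ is bounded, $k$ is large, and $\eta$ is small, Prange's algorithm is thus strictly better than DQI with any such amplitude function.

\begin{proof}
Let $h$ be the binary entropy in nats. Choose an integer $T\ge2$ with $\sqrt{2/T}<\alpha$, then $\gamma\in(0,\frac14)$ with $h(2\gamma)<1/(8T^2)$, and then $k_0$ with $(1-\gamma)^{k_0}\le1/(2T)$.

\emph{The matrix.} For a fixed $u\in\Z_2^n$, the constraint half-edges matched to the support of $u$ form a uniformly random subset of their size. At the price of a factor $mk+1$ in probabilities, we may replace it by independent choices with probability $|u|/n$. The signs $(-1)^{(Bu)_j}$ are then independent, with mean $(1-2|u|/n)^k$. Hoeffding's inequality and a union bound show that, with high probability,
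\begin{equation}\label{eq:spread}
\sum_{j>s}(-1)^{(Bu)_j}\le\frac mT\qquad\text{for all $s$ and all $u$ with }\frac{\gamma n}2\le|u|\le2\gamma n .
\end{equation}
The same comparison gives $\E|\ker B|\le2e^{nh(\gamma)}+(mk+1)(5/4)^n=o(2^{n/2})$. Hence $\operatorname{rank}B\ge n/2$ with high probability, which proves the claim about Prange's algorithm.

\emph{Local maps.} Fix such a $B$, and let an $R$-local map have expected satisfied fraction $(1+b)/2$ with $b>0$. Run it on $T$ offsets $y^1,\dots,y^T$ that are independent on the first $s$ constraints and identical on the others.

The expected distance between two outputs is zero at $s=0$, and it changes by $O(1)$ when $s$ increases by one. Take the first $s$ at which it reaches $\gamma n$, or $s=m$ if there is none. By the bounded differences inequality, the outputs $z^1,\dots,z^T$ have the following properties with high probability. Their pairwise distances are at most $2\gamma n$, and at least $\gamma n/2$ if $s<m$. Moreover,
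$$
\sum_{i=1}^T\sum_{j=1}^m(-1)^{(Bz^i+y^i)_j}\ge(b-o(1))Tm .
$$

At most $2^ne^{Tnh(2\gamma)}$ tuples have these distances. For a fixed tuple, the displayed sum is a Rademacher sum whose variance is at most $2Tm$, by~\eqref{eq:spread}. It reaches the stated value with probability at most $\exp(-(b^2-o(1))Tm/4)$. A union bound therefore forces $b^2\le8k/(TD)$ for large $m$.

Thus, for every fixed $R$ and large $m$, we have $1-L_R(B)\le\frac12+\sqrt{2k/(TD)}$. Main Theorem~\ref{main:dqi} with $q=2$ and a small $\epsilon$ completes the proof.
\end{proof}

\section{Discussion}

\subsection{Relation to other work}\label{sec:related}

The closest work is that of Augustino et al.~\cite{source}, from which we take the model, the notion of a local estimate, and fact~(F2). Their bound is an explicit threshold, it allows a logarithmic radius, and it needs a local estimate at only one symbol. It applies to symmetric amplitude functions, with a separate analysis of the block amplitude function of~\cite{shutty} on four degree pairs. Our bound needs accurate estimates of bounded radius at most symbols, and it applies to every amplitude function and every degree pair with $2\le k<D$.

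Classical samplers now reach the reconstruction threshold for a broad class of spin systems on random regular graphs~\cite{gsz}. Samplers that insert constraints one at a time and repair the configuration locally were developed by Efthymiou~\cite{efthymiou} and by Galanis and Zhang~\cite{gz}, and our sweep is in this spirit. These works start from a given classical Gibbs measure. Here the measure and its local updates must be constructed from a quantum state.

Hastings~\cite{hastings} and Barak and Marwaha~\cite{bm} compared QAOA with classical algorithms on graphs of large girth, and the latter asked whether classical algorithms dominate local quantum algorithms for maximum cut. Chen, Huang, and Marwaha~\cite{chm} obtain a matching classical algorithm for a class of random constraint problems in the limit of large degree. Main Theorem~\ref{main:circuit} holds at fixed degrees and for entangled initial states, but its classical competitor depends on the graph. It is consistent with advantages at equal radius~\cite{apte}, since $R$ may be much larger than $t$. It is also consistent with the separations of~\cite{bgk,wkst}, which concern global relations between inputs and outputs.

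Several ingredients are adapted from earlier work. Tensor network approximations of thermal states appear in~\cite{molnar,huang}, and belief propagation for tensor networks in~\cite{aa}. Pinning is due to Montanari~\cite{montanari} and to Raghavendra and Tan~\cite{rt}. Coja-Oghlan and Perkins~\cite{cp} use it to decompose classical Gibbs measures on random graphs. Lemma~\ref{lem:factor} is a version for quantum networks that holds uniformly over tensors chosen after the graph. The choice of a generic noise strength through a bounded monotone quantity follows the area theorems of coding theory~\cite{mmru}.

\subsection{Scope and limitations}

For a typical fixed matrix, our results show that classical circuits of linear size and constant depth match DQI with accurate estimates of bounded radius. The value of a proposed local map can be computed in linear time, and exhaustive search finds the best one in time $2^{O(m)}$. The search is needed once for each matrix and serves all offsets.

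We do not exclude that a quantum computer prepares a good state from $B$ much faster than any classical algorithm finds good tables. Any superpolynomial advantage in this setting must come from that preprocessing of $B$. In the range of Corollary~\ref{cor:prange}, even unlimited preprocessing does not suffice.

\subsection{Open problems}

\begin{enumerate}
\item \emph{Finding the tables.} Can a matching local map be computed efficiently from copies of $\ket\Phi$? Our proof replaces $\ket\Phi$ by a thermal state, which may be harder to prepare.
\item \emph{Growing radius.} Does a comparable theorem hold for arbitrary amplitude functions when accurate estimates require radius $c\log m$?
\item \emph{Other graphs.} Does Theorem~\ref{thm:compare} hold on every graph of bounded degree and large girth? Its proof uses the randomness of the graph only in Lemma~\ref{lem:factor}.
\end{enumerate}

\end{document}
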